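# EXACTNESS OF THE AVERAGED BULAVSKII PROCESS WITH SMALL STEPS IN AN ARBITRARY ORDER OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulavskii's process solves a linear program by projecting a dual vector onto the constraints in a fixed order and shifting it by a fixed step. We let the order, the relaxation factors and the steps $\sigma_k$ change arbitrarily, and we allow errors in the slacks that need not tend to zero. Each sweep must visit every constraint, the sweep lengths must be bounded, and the relaxation factors must stay away from 0 and 2. If the dual is feasible and the steps and errors are below an explicit threshold, the weighted average of the primal vectors lies within $C/(\sigma_0+\dots+\sigma_{k-1})$ of the optimal set. For an infeasible program this is the optimal set of the nearest feasible one. No nondegeneracy is assumed. For the original error-free sweep, we also determine exactly which vanishing step sequences make the unaveraged vectors converge to a solution of every solvable program.

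Let $a_1,\dots,a_n$ and $p$ be nonzero vectors in the Euclidean space $R_m$. Problem I is to minimize $(c,h)$ subject to $\sum_j h^{(j)}a_j\ge p$, $h\ge0$. We scale the variables so that $\|a_j\|=1$ and append slack columns $a_{n+i}=-e_i$ of zero cost. With $N=n+m$ and $A=(a_1,\dots,a_N)$, the problem becomes

$$(c,h)\to\min,\qquad Ah=p,\quad h\ge0. \tag{1}$$

Its dual is to maximize $(p,v)$ over

$$P=\{v:\ s_j(v)\ge0,\ j=1,\dots,N\},\qquad s_j(v)=c^{(j)}-(a_j,v).$$

We assume throughout that $P\ne\varnothing$. Let $q$ be the point of the cone $\{Ah:h\ge0\}$ nearest to $p$, and put $d=p-q$. Then

$$(a_j,d)\le0,\qquad (q,d)=0. \tag{2}$$

With $q$ in place of $p$, the primal and dual problems are solvable. Denote their solution sets by $Q^*$ and $V^*$. If problem I is feasible, then $d=0$ and these are its own solution sets. Otherwise $d$ certifies infeasibility.

A sweep of Bulavskii's process [1] projects $v$ successively onto the half-spaces $s_1\ge0,\dots,s_n\ge0$, adds $\sigma p$, and projects onto the other $m$ half-spaces. The lengths of the projections, divided by $\sigma$, form a vector $h_k$. His theorem says that for a solvable problem $h_k$ converges, and that the limit is optimal when $\sigma$ is below an unspecified threshold (compare the later theory of exact regularization [2]). The proof measures the distance to a fixed point of the sweep. That point depends on the order and on $\sigma$, so the argument fails as soon as they vary.

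We show that exactness does not depend on a fixed point. For small steps it survives, after averaging, under adversarial changes of order, relaxation and step, and under small persistent errors (Theorem 2). With a constant step the error is $O(1/k)$ and has no residual term. Theorem 3 gives a second, polynomial threshold for error-free sweeps with a constant step. Theorem 4 treats the unaveraged vectors.

Projection methods with a varying order are studied in [3, 4], where convergence of $v_k$ is obtained by letting the steps vanish. Averaging in dual subgradient methods is treated in [5, 6]. With a constant step it gives a primal error $O(\sigma)+O(1/(\sigma k))$, hence $O(k^{-1/2})$ after tuning. Attraction to an $O(\sigma)$-neighbourhood of a unique multiplier is proved in [7], and boundedness of arbitrary products of affine projections in [8, 9]. We know of no earlier result that removes the $O(\sigma)$ term for projections in an arbitrary order. The methods of [10, 11] converge geometrically, but they prescribe their steps and use full matrix–vector products. We do not claim to be faster than they are.

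Let $\chi\ge1$ be the largest norm of the inverse of a nonsingular $m\times m$ submatrix of $A$. Independent columns extend to a basis, so $\|y\|\le\chi\|Ay\|$ whenever the support of $y$ indexes independent columns. Put $\Lambda=(3\chi)^m$ and $[t]_+=\max\{t,0\}$. We need Hoffman's bounds [12] in the following form.

**Lemma 1.** *Let $J\subset\{1,\dots,N\}$, and let $c$ and $b$ be arbitrary.*

*a) Suppose $W=\{w\in P: s_j(w)=0,\ j\in J\}$ is nonempty, and let $\varepsilon\ge0$. If $s_j(v)\ge-\varepsilon$ for all $j$ and $s_j(v)\le\varepsilon$ for $j\in J$, then $\operatorname{dist}(v,W)\le\chi\sqrt m\,\varepsilon$.*

*b) Suppose $X=\{x\ge0: Ax=b,\ x^{(j)}=0\text{ for }j\notin J\}$ is nonempty. Then for $H\ge0$*

$$\operatorname{dist}(H,X)\le\chi\|AH-b\|+(1+\chi)\sum_{j\notin J}H^{(j)}.$$

**Proof.** a) Let $w\in W$ be nearest to $v$. Then $v-w=Ay$, where $y$ is supported on constraints tight at $w$ and $y^{(j)}\ge0$ for $j\notin J$. By Carathéodory's theorem the support can be taken independent. Hence

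$$\|v-w\|^2=-\sum_j y^{(j)}s_j(v)\le\varepsilon\sqrt m\,\chi\|v-w\|.$$

b) Obtain $H'$ from $H$ by zeroing the coordinates outside $J$. Let $x\in X$ be nearest to $H'$, and put $g=x-H'$. Consider the polyhedron of vectors $y$ with $Ay=Ag$ whose nonzero coordinates have the signs of the corresponding coordinates of $g$. It is bounded, since a recession direction $y$ would give a nearer point $x-\varepsilon y\in X$. Its vertices have independent supports, so $\|g\|\le\chi\|AH'-b\|$. Finally, both $\|H-H'\|$ and $\|A(H-H')\|$ are at most $\sum_{j\notin J}H^{(j)}$. ∎

Let $F$ range over the subspaces spanned by sets of columns of $A$, including $\{0\}$. Let $\Pi_F$ be the orthogonal projector onto $F^\perp$. For $r>0$ put

$$L_l=(3\chi)^l-1,\qquad \Psi(z)=\max_F\bigl\{\|\Pi_Fz\|^2+r^2L_{\dim F}^2\bigr\}.$$

Then $\|z\|^2\le\Psi(z)\le\|z\|^2+\Lambda^2r^2$. This construction and the argument of the next lemma come from the proof that the polyhedral play operator is Lipschitz [13]; see also [14]. Here $\Psi$ takes the place of the distance to a fixed point.

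**Lemma 2.** *Let $F$ attain the maximum in $\Psi(z)$, and let $b=\pm a_j$ satisfy $(b,z)\ge-r$. Then*

$$(b,\Pi_Fz)\ge[(b,z)-(\Lambda-1)r]_+.$$

**Proof.** Let $l=\dim F$. Comparing $F$ with $\{0\}$ gives $\|z-\Pi_Fz\|\le rL_l$. Thus

$$(b,\Pi_Fz)\ge(b,z)-rL_l\ge-r(L_l+1).$$

Since $L_l\le\Lambda-1$, it remains to show $(b,\Pi_Fz)\ge0$. For $b\in F$ this product is zero.

Let $b\notin F$. The vector $\Pi_Fb$ is a combination of independent columns with one coefficient $\pm1$, so $\|\Pi_Fb\|\ge1/\chi$. Comparing $F$ with the span of $F$ and $b$ gives

$$\frac{(b,\Pi_Fz)^2}{\|\Pi_Fb\|^2}\ge r^2(L_{l+1}^2-L_l^2).$$

Hence $|(b,\Pi_Fz)|\ge r(L_{l+1}-L_l)/\chi\ge2r(L_l+1)$. The lower bound above excludes the negative sign. ∎

Consider a polygonal path whose links are *shifts* $v\to v+\tau p$ and *corrections* $v\to v-\xi a_j$, with $\tau,\xi>0$. Call it *$r$-regular* if all slacks are at least $-r$ everywhere on it, and $s_j\le r$ along each correction with index $j$. Every correction then has $\xi\le2r$. This is the $\varepsilon$-complementary slackness of auction algorithms [15], except that each correction need only satisfy it at the moment it is made.

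Let the path start at $v^\circ$. At a point $v$ of the path, let $t$ be the sum of the $\tau$ so far, and $H^{(j)}$ the sum of the $\xi$ with index $j$. Thus $v=v^\circ+tp-AH$.

**Theorem 1.** *Let $u\in V^*$, $x\in Q^*$ and $R^2=\|v^\circ-u\|^2+\Lambda^2r^2$. At every point of an $r$-regular path,*

$$\|v-u-td\|^2+2\sum_j[s_j(u)-\Lambda r]_+H^{(j)}+2\int_0^t\sum_jx^{(j)}[s_j(v)-\Lambda r]_+\,d\tau\le R^2, \tag{3}$$

*where the integral is taken along the shifts. If every positive slack of $u$ is at least $\Delta$, where $\Delta\ge2\Lambda r$, then for $t>0$*

$$\operatorname{dist}(H,tQ^*)\le2\chi R+(1+\chi)R^2/\Delta. \tag{4}$$

**Proof.** Put $z=v-u-td$. Along a link, the right derivative of $\Psi(z)$ equals the derivative of $\|\Pi_Fz\|^2$ for some maximizing $F$.

On a correction with index $j$, regularity and (2) give

$$(a_j,z)=s_j(u)-s_j(v)-t(a_j,d)\ge s_j(u)-r\ge-r.$$

By Lemma 2 the derivative with respect to $\xi$ is

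$$-2(a_j,\Pi_Fz)\le-2[s_j(u)-\Lambda r]_+.$$

On a shift, $z$ moves with velocity $q=Ax$. If $x^{(j)}>0$, then $s_j(u)=0$ by complementary slackness and $(a_j,d)=0$ by (2). For such $j$ we have $(-a_j,z)=s_j(v)\ge-r$. Lemma 2 with $b=-a_j$ shows that the derivative with respect to $\tau$ is

$$-2\sum_jx^{(j)}(-a_j,\Pi_Fz)\le-2\sum_jx^{(j)}[s_j(v)-\Lambda r]_+.$$

Integration along the path gives (3).

Under the condition on $\Delta$, inequality (3) implies

$$\|z\|^2+\sum_js_j(u)H^{(j)}\le R^2.$$

Consequently $\|AH-tq\|=\|(v^\circ-u)-z\|\le2R$, and the coordinates of $H$ with $s_j(u)>0$ sum to at most $R^2/\Delta$. The set $tQ^*$ consists of the nonnegative solutions of $Ah=tq$ that vanish in these coordinates. Lemma 1b now gives (4). ∎

We pass to the iterative process. Fix an integer $M\ge N$, a number $0<\lambda\le1$ and any $v_0\in R_m$. Sweep $k$ runs as follows.

I. Choose a step $\sigma_k>0$ and an error level $\delta_k\ge0$. Set $v=v_k$.

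II. Perform, in any order, finitely many shifts with $\sum\tau=\sigma_k$ and at most $M$ corrections. Every index $j$ must occur at least once.

III. A correction with index $j$ replaces $v$ by $v-\xi a_j$, where

$$\xi=\omega[\delta-s_j(v)]_+,\qquad\lambda\le\omega\le2-\lambda,\quad|\delta|\le\delta_k.$$

The numbers $\omega$ and $\delta$ may differ at each correction.

IV. Let $v_{k+1}$ be the final $v$, and let $\sigma_kh_k^{(j)}$ be the sum of the $\xi$ with index $j$.

All choices may be made by an adversary who sees the run. The error $\delta$ affects only the evaluation of the slack; the updates of $v$ are exact. Corrections with $\xi=0$ are omitted from the path. Bulavskii's process has a fixed order, a constant step, $\omega=1$ and $\delta=0$. Write

$$t_k=\sum_{i<k}\sigma_i,\qquad\bar h_k=\frac1{t_k}\sum_{i<k}\sigma_ih_i,\qquad\eta_k=\sigma_k\|p\|+2M\delta_k,$$

$$\rho_k=\operatorname{dist}(v_k,P),\qquad K=4\chi^2mM/\lambda^3.$$

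**Lemma 3.** *The path of sweep $k$ is $(\rho_k+2\eta_k)$-regular, and $\rho_{k+1}\le(1-1/K)\rho_k+\eta_k$.*

**Proof.** Compare the sweep with an ideal one that starts at $v_k$ and has the same indices and factors $\omega$, but no shifts or errors. Relaxed projections are nonexpansive, and an error alters a correction by at most $2\delta_k$. So corresponding points of the two sweeps are within $\eta_k$ of each other.

Let $w\in P$ be nearest to $v_k$. An ideal correction of length $\xi$ lowers $\|v-w\|^2$ by at least $(2-\omega)\xi^2/\omega\ge\lambda\xi^2/2$. Each constraint is visited, and its violation at that moment is at most $\xi/\lambda$. Hence, summing over the ideal corrections,

$$-s_j(v_k)\le\lambda^{-1}\sum\xi\le\lambda^{-1}\Bigl(M\sum\xi^2\Bigr)^{1/2}\qquad\text{for all }j.$$

Lemma 1a gives $\frac\lambda2\sum\xi^2\ge2\rho_k^2/K$. The ideal sweep therefore ends within $(1-1/K)\rho_k$ of $w$, which proves the recursion.

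The actual path stays within $\rho_k+\eta_k$ of $w$, so all its slacks are at least $-\rho_k-\eta_k$. In a nonzero correction, $s_j$ increases from a value $s<\delta$ to

$$\delta+(\omega-1)(\delta-s)\le2\delta_k+\rho_k+\eta_k\le\rho_k+2\eta_k.\qquad∎$$

Suppose $\eta_k\le\eta$ for $k\ge k_1$. Lemma 3 gives

$$\rho_k\le K\eta+(1-1/K)^{k-k_1}\rho_{k_1}. \tag{5}$$

Since $K\ge4$, the path is $2K\eta$-regular from some sweep $k_0$ onward. The number $k_0-k_1$ is bounded in terms of $K$ and $\rho_{k_1}/\eta$, and can be taken to be zero if $v_{k_1}\in P$.

**Theorem 2.** *Fix $u\in V^*$ and a number $\Delta>0$ not exceeding any positive slack of $u$. Put*

$$\eta^*=\frac{\Delta}{4K\Lambda}.$$

*a) If $\eta_k\le\eta^*$ for all large $k$, then there is $C$ such that for all $k\ge1$*

$$\operatorname{dist}(\bar h_k,Q^*)\le C/t_k,\qquad\|v_k-t_kd\|\le C. \tag{6}$$

*If $\eta_k\le\eta^*$ for all $k$, one $C$ serves for all choices in I–III. If also $v_0\in P$, the first inequality holds with*

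$$C=2\chi R+(1+\chi)R^2/\Delta,\qquad R^2=\|v_0-u\|^2+\Delta^2/4.$$

*b) Suppose problem I is solvable, $t_k\to\infty$, and $\eta_k\le\eta$ for all large $k$. Then all $v_k$ with large $k$ lie within $6\chi\sqrt m\,K\Lambda\eta$ of a single point of $V^*$. In particular, if $\eta_k\to0$, then $v_k$ converges to a dual solution.*

**Proof.** a) From sweep $k_0$ onward the path is $r$-regular with $r=2K\eta^*=\Delta/(2\Lambda)$. Apply Theorem 1 to this part. It bounds $v_k-(t_k-t_{k_0})d$, and it bounds the distance from $\sum_{k_0\le i<k}\sigma_ih_i$ to $(t_k-t_{k_0})Q^*$.

Fix $x\in Q^*$. By convexity, $t_{k_0}x+(t_k-t_{k_0})Q^*\subset t_kQ^*$. So the first $k_0$ sweeps add at most $\|\sum_{i<k_0}\sigma_i(h_i-x)\|$ to the distance. This proves (6) for $k>k_0$, and enlarging $C$ covers the remaining $k$.

Now let $\eta_k\le\eta^*$ for all $k$. Then $k_0$ is bounded independently of the choices. So are the steps $\sigma_i\le\eta^*/\|p\|$ and, by (5), the correction lengths $\xi\le2(\rho_i+2\eta^*)$. Hence $C$ is uniform. If $v_0\in P$, take $k_0=0$ and use (4) directly.

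b) Put $r=2K\eta$, fix $x\in Q^*$, and let $J$ be its support. The integral in (3) stays bounded while $t\to\infty$. So the $r$-regular part of the path contains a point $v'$ with $s_j(v')\le2\Lambda r$ for all $j\in J$.

We have $V^*=\{w\in P:s_j(w)=0,\ j\in J\}$. Lemma 1a gives $u'\in V^*$ with $\|v'-u'\|\le2\chi\sqrt m\,\Lambda r$. Apply (3), with $u'$ in place of $u$, to the path starting at $v'$. All later points lie within $3\chi\sqrt m\,\Lambda r$ of $u'$.

If $\eta_k\to0$, this holds for every $\eta>0$. Thus $v_k$ is a Cauchy sequence with limit in $V^*$. ∎

The set $V^*$ contains a vertex of $P$. One may therefore choose $\Delta$ no larger than any positive slack at any vertex, and then $\eta^*$ does not depend on $p$. No threshold need be known if $\sigma_k$ and $\delta_k$ tend to zero. For example, $\sigma_k=1/\ln(k+2)$ and $\delta_k=0$ give the error $O(\ln k/k)$ on every solvable problem and in every order.

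The factor $\Lambda$ is exponential in $m$, and we do not know whether this is necessary for a threshold independent of $p$. It can be replaced by a polynomial at the price of a dependence on the primal solution. Recall that a solvable problem has a strictly complementary optimal pair $x,u$, that is, one with $x^{(j)}+s_j(u)>0$ for all $j$ [16].

**Theorem 3.** *Let problem I be solvable, and let $x,u$ be a strictly complementary optimal pair. Let $J$ be the support of $x$, let $\nu=\|x\|_1/\min_{j\in J}x^{(j)}$, and let $0<\Delta\le s_j(u)$ for $j\notin J$. If $\delta_k=0$ and $\sigma_k=\sigma$ for all $k$, where*

$$\sigma\|p\|\le\frac{\Delta}{72\,\chi\sqrt m\,MK^2\nu},$$

*then (6) holds with $C$ independent of the choices in II–III.*

**Proof.** Put $r=2K\sigma\|p\|$ and $D=6\chi\sqrt m\,MK\nu r$, so that $9Mr\le D\le\Delta/6$. From sweep $k_0$ onward the path is $r$-regular, and each sweep has length at most $3Mr$.

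Suppose $k\ge k_0$ and $\operatorname{dist}(v_k,V^*)\ge D+3Mr$. Then every point $v$ of this sweep is at distance at least $D$ from $V^*$. By Lemma 1a, some $j\in J$ has $s_j(v)\ge6MK\nu r$. For the point $u'\in V^*$ nearest to $v_k$ it follows that

$$(p,u'-v)=\sum_jx^{(j)}s_j(v)\ge(6MK-1)r\|x\|_1\ge5MKr\|p\|.$$

The shifts therefore lower $\|v-u'\|^2$ by at least $10\sigma MKr\|p\|=5Mr^2$. Along a correction the derivative of $\|v-u'\|^2$ is $2(s_j(v)-s_j(u'))\le2r$. So the corrections raise it by at most $4Mr^2$ in all, and $\operatorname{dist}(v_k,V^*)^2$ drops by at least $Mr^2$.

Consequently, after a number of sweeps bounded independently of the choices, $\operatorname{dist}(v_k,V^*)\le D+6Mr$ for ever. The whole subsequent path lies within $2D$ of $V^*$.

Let $F$ be the span of the $a_j$ with $j\in J$, and put $y=\Pi_F(v-u)$. Since $V^*-u\subset F^\perp$, on this part of the path we have $\|v-u-y\|\le2D$. Shifts and corrections with $j\in J$ do not change $y$. Along a correction with $j\notin J$,

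$$(a_j,y)\ge s_j(u)-r-2D\ge s_j(u)/2.$$

Hence $\|y\|^2+\sum_js_j(u)H^{(j)}$ does not increase. This bounds both $v$ and $\sum_{j\notin J}H^{(j)}$. Lemma 1b gives (6), the initial sweeps being handled as in Theorem 2. ∎

For a random order, the averages converge to a single solution.

**Corollary.** *Let problem I be solvable, let $\delta_k=0$, and let $\sigma_k=\sigma$ satisfy the bound of Theorem 2a or of Theorem 3. Draw the sweeps independently from a fixed distribution on a finite list of patterns (orders, factors $\omega$ and shifts) allowed by II–III. Then $\bar h_k$ converges almost surely to a nonrandom point of $Q^*$ that does not depend on $v_0$.*

**Proof.** Apply the same sweeps to two starting points $v,v'$. A pair of corresponding corrections lowers the squared distance by at least $\frac\lambda2(\xi-\xi')^2$. This is the usual inequality for relaxed projections. Over $l$ sweeps, the accumulated correction vectors thus differ by at most $\sqrt{2Ml/\lambda}\,\|v-v'\|$.

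Split the run into blocks of $l$ sweeps. The $v_k$ are uniformly bounded by (6). So the mean of the $h_k$ over a block is within $C'/\sqrt l$ of the mean obtained by restarting that block at $u$. The restarted means are independent and identically distributed; call their expectation $y_l$.

The $h_k$ are bounded, so an incomplete last block is negligible. By the strong law of large numbers, almost surely all limit points of $\bar h_k$ are within $C'/\sqrt l$ of $y_l$, for every $l$. Hence $\bar h_k\to\lim y_l$, and this point lies in $Q^*$ by (6). ∎

Averaging cannot be omitted, and the order $1/k$ in (6) cannot be improved for constant steps. To see this, take

$$a_1=(1,0),\qquad a_2=(1/2,\sqrt3/2),\qquad p=a_1+a_2,$$

and $c^{(j)}=(a_j,u)$ for $j=1,2$, where $u=(1,1)$. The unique solution is $h^{(1)}=h^{(2)}=1$. Use Bulavskii's sweep with the orders $1,2$ and $2,1$ alternately. Start where $-s_1=3\sigma/2$ and $-s_2=5\sigma/4$. For small $\sigma$ the constraints $v\ge0$ never act, and each sweep interchanges the two slacks. The vectors $h_k$ alternate between $(3/2,1/2)$ and $(1/2,3/2)$, and the error of $\bar h_k$ equals $1/(\sqrt2\,k)$ for odd $k$.

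When the order is fixed, averaging is unnecessary even for variable steps.

**Theorem 4.** *Let every sweep be Bulavskii's, with step $\sigma_k$.*

*a) If problem I is solvable, there are $h^*\in Q^*$ and $\sigma^*>0$ such that $h_k\to h^*$ for every $v_0$, provided that $\sigma_k\le\sigma^*$ for large $k$ and*

$$\sum_k\sigma_k=\infty,\qquad\sigma_{k+1}/\sigma_k\to1. \tag{7}$$

*For a constant step $\sigma\le\sigma^*$ the convergence is geometric, with a ratio independent of $\sigma$.*

*b) A positive sequence $\sigma_k\to0$ gives $\operatorname{dist}(h_k,Q^*)\to0$ for all solvable problems and all $v_0$ if and only if it satisfies (7).*

**Proof.** a) Let $G$ be the lower triangular part of $A^TA$, including the diagonal. Then $2(Ge,e)=\|Ae\|^2+\|e\|^2$. Put $b_j(h)=(Gh)^{(j)}$ for $j\le n$, and $b_j(h)=(Gh)^{(j)}-(a_j,p)$ for $j>n$.

Suppose a sweep from $v$ with step $\sigma$ produces $h$. The slack of constraint $j$ just after its correction is $S_j=s_j(v)+\sigma b_j(h)$. Thus $h\ge0$, $S\ge0$ and $(h,S)=0$.

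The affine map $b$ is strongly monotone, so there is $h^*\in Q^*$ minimizing $(b(h^*),\cdot)$ over $Q^*$. Fix $u\in V^*$. Linear programming duality on $Q^*$ gives $u'$ such that $b_j(h^*)\ge(a_j,u')$ whenever $s_j(u)=0$, with equality when $h^{*(j)}>0$. Define

$$W_\sigma=\{w:\ s_j(w)+\sigma b_j(h^*)\ge0\text{ for all }j,\text{ with equality if }h^{*(j)}>0\}.$$

This polyhedron contains $u+\sigma u'$ for all $\sigma$ up to some $\sigma^*>0$.

Let $w\in W_\sigma$ and $e=h-h^*$. The sweep ends at $v^+=v-\sigma Ae$. Subtract the slack vector defining $W_\sigma$ from $S$ and take the scalar product with $e$. Complementarity gives

$$(Ae,v-w)\ge\sigma(Ge,e)+(h^*,S).$$

Therefore

$$\|v^+-w\|^2\le\|v-w\|^2-\sigma^2\|e\|^2-2\sigma(h^*,S). \tag{8}$$

This is the inequality of [1], with one more term retained. We combine it with an error bound in the standard way [17].

Put $D=\operatorname{dist}(v,W_\sigma)$. Since $s(v)+\sigma b(h^*)=S-\sigma Ge$, Lemma 1a gives

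$$D\le C_1\bigl(\sigma\|e\|+(h^*,S)\bigr),$$

with $C_1$ independent of $v$ and $\sigma$. One of the two terms in parentheses is at least $D/(2C_1)$. So the decrease in (8) is at least $2\gamma D\min\{D,\sigma\}$ for a constant $\gamma\in(0,1)$. Lemma 1a also shows that every point of $W_\sigma$ is within $C_2|\sigma-\sigma'|$ of $W_{\sigma'}$ when $\sigma,\sigma'\le\sigma^*$. For $D_k=\operatorname{dist}(v_k,W_{\sigma_k})$ and large $k$ we obtain

$$D_{k+1}\le D_k-\gamma\min\{D_k,\sigma_k\}+C_2|\sigma_{k+1}-\sigma_k|,\qquad\|h_k-h^*\|\le D_k/\sigma_k. \tag{9}$$

Fix $0<\varepsilon<1$. By (7), for large $k$ we have $C_2|\sigma_{k+1}-\sigma_k|\le\gamma\varepsilon\sigma_k/4$ and $\sigma_{k+1}\ge(1-\gamma/4)\sigma_k$. While $D_k>\varepsilon\sigma_k$, each sweep lowers $D_k$ by at least $3\gamma\varepsilon\sigma_k/4$. This cannot continue indefinitely, since $\sum\sigma_k=\infty$. Once $D_k\le\varepsilon\sigma_k$, we get

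$$D_{k+1}\le(1-3\gamma/4)\varepsilon\sigma_k\le\varepsilon\sigma_{k+1}.$$

Thus $h_k\to h^*$. For a constant step, (9) gives $D_k\le\sigma$ after finitely many sweeps, and $D_{k+1}\le(1-\gamma)D_k$ thereafter.

b) Sufficiency follows from a). For necessity, minimize $ch$ subject to $h\ge1$, with $m=n=1$ and $c>0$. If $\sum\sigma_k<\infty$, take $c=1+\sum\sigma_k$ and $v_0=0$. Then every $h_k$ is zero. If instead we take $c=v_0=1$, then $h_{k+1}^{(1)}=\sigma_k/\sigma_{k+1}$, which tends to the solution only if the ratio tends to 1. ∎

Bulavskii's conclusion for small steps is the constant-step case of Theorem 4. Theorem 2 shows that the exactness of his process is a property of the path of $v$: any sufficiently regular path of shifts and corrections accumulates an optimal solution up to a bounded error, in whatever order it is traversed.

## CITED LITERATURE

1. V. A. Bulavskii, *Dokl. Akad. Nauk SSSR*, **137**, No. 2, 258 (1961).
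2. O. L. Mangasarian, R. R. Meyer, *SIAM J. Control Optim.*, **17**, 745 (1979).
3. A. Nedić, *Math. Program.*, **129**, 225 (2011).
4. M. Wang, D. P. Bertsekas, *Math. Program.*, **150**, 321 (2015).
5. T. Larsson, M. Patriksson, A.-B. Strömberg, *Math. Program.*, **86**, 283 (1999).
6. A. Nedić, A. Ozdaglar, *SIAM J. Optim.*, **19**, 1757 (2009).
7. L. Huang, M. J. Neely, *IEEE Trans. Automat. Control*, **56**, 842 (2011).
8. R. Meshulam, *Discrete Math.*, **154**, 307 (1996).
9. H. H. Bauschke, T. T. Tung, arXiv:2602.00544 (2026).
10. D. Applegate, O. Hinder, H. Lu, M. Lubin, arXiv:2105.12715 (2021).
11. R. Cole, C. Hertrich, Y. Tao, L. A. Végh, arXiv:2311.01959 (2023).
12. A. J. Hoffman, *J. Res. Nat. Bur. Standards*, **49**, 263 (1952).
13. P. Krejčí, Evolution variational inequalities and multidimensional hysteresis operators, in *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.
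14. P. Dupuis, H. Ishii, *Stochastics Stochastics Rep.*, **35**, 31 (1991).
15. D. P. Bertsekas, *Ann. Oper. Res.*, **14**, 105 (1988).
16. A. J. Goldman, A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
17. Z.-Q. Luo, P. Tseng, *Ann. Oper. Res.*, **46**, 157 (1993).
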